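\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\uC}{\underline{C}}
\newcommand{\rank}{\operatorname{rank}}

\title{\LARGE \bf Online Full Attacks on Total-Energy Demands in the Smart Grid: Tight Competitive Ratios for Power-Law Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who intercepts delay-tolerant energy demands can raise the cost of operating a smart grid by concentrating them in a few time slots, without violating any deadline. We study how much of this damage can be done online, in the model of Abdallah, Zheng, Shroff, El Gamal and El-Fouly. Suppose that a load $E$ costs $E^b$ for a fixed $b>1$, and that the attacker may alter all of at most $n$ total-energy demands, whose window lengths differ by a factor of at most $\Delta$. The known online attack is within a factor $(\lceil\Delta\rceil+1)^{b-1}$ of the offline optimum. We prove that the best possible factor is $\Theta(\Lambda^{b-1})$ for deterministic attacks and $\Theta(\Lambda^{\min\{1,b-1\}})$ for randomized attacks on oblivious inputs, where $\Lambda=\log_2\min\{n,\lceil\log_2\Delta\rceil+3\}$ and the constants depend only on $b$. Thus $\Delta$ can be replaced by $O(\log\log\Delta)$, and no online attack achieves a constant factor. We also give guarantees for attacks with a limited budget, and for a randomized attack on constant-power demands.
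\end{abstract}

\section{Introduction}\label{sec:intro}

Demand response lets consumers tell the grid operator how long their energy demands can wait. The operator uses this freedom to flatten the load, which lowers a convex cost of supply. Anyone who controls the communication channels can use the same freedom for the opposite purpose. By narrowing the reported windows, such an attacker creates peaks while every consumer is still served on time.

Abdallah \emph{et al.}~\cite{Abdallah15,Abdallah12} introduced a model of these stealthy attacks. In its total-energy version, a demand consists of an amount of energy and a window of time slots. A \emph{full} attack may alter every demand. When all demands are known in advance, the largest enforceable cost $C_{max}$ is found by dynamic programming. An \emph{online} attacker, however, learns of a demand only when it arrives. For the cost function $C(E)=E^b$, Theorem~2 of~\cite{Abdallah15} gives an online full attack whose cost is at least
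\begin{equation}\label{eq:old}
\frac{C_{max}}{(\lceil\Delta\rceil+1)^{b-1}},
\end{equation}
where $\Delta$ is the ratio of the longest to the shortest window length. This guarantee is weak when urgent and flexible demands are mixed. It leaves open whether such a mixture really protects the grid from an attacker who cannot see the future.

In this work, we show that it offers very little protection, and we determine how little. For $n\ge2$ demands, let
\begin{equation}\label{eq:H}
H=\min\{n,\lceil\log_2\Delta\rceil+3\},\qquad \Lambda=\log_2H .
\end{equation}
For $C(E)=E^b$ with a fixed $b>1$, our contributions are the following.

\begin{itemize}
\item For total-energy demands, we give a deterministic online full attack that loses a factor $O(\Lambda^{b-1})$, and a randomized one that loses $O(\Lambda)$ in expectation. Since $\Lambda=O(\log\log\Delta)$ for large $\Delta$, the dependence on $\Delta$ in~\eqref{eq:old} improves doubly exponentially.
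\item We prove matching lower bounds, using unit demands only. Our main result (Theorem~\ref{thm:main}) is that the optimal competitive ratio of such attacks is $\Theta(\Lambda^{b-1})$ without randomization and $\Theta(\Lambda^{\min\{1,b-1\}})$ with it. For quadratic cost and unrestricted $n$, both are $\Theta(\log\log\Delta)$.
\item If only $\beta n$ total-energy demands may be altered, with $\beta n$ an integer, the online guarantees hold in expectation with an extra factor $\beta^b$. Offline, the bound $\frac12\beta^bC_{max}$ of~\cite[Theorem~5]{Abdallah15} improves to $\beta^bC_{max}$, which is best possible.
\item For constant-power demands whose service times differ by a factor of at most $\Gamma$, we give a randomized online full attack whose ratio is at most doubly logarithmic in $\Delta$ and $\Gamma$.
\end{itemize}

None of these results assumes a distribution on the demands. Their main limitation is that the competitive ratios are tight only up to constants depending on $b$, and the constants of the deterministic attack are large.

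Section~\ref{sec:related} reviews related work and Section~\ref{sec:model} states the model. Sections~\ref{sec:te} and~\ref{sec:cp} treat total-energy and constant-power demands, respectively. Section~\ref{sec:obs} draws consequences for the operator, and Section~\ref{sec:conc} concludes. The Appendix shows that the total-energy attacks need no advance knowledge of $\Delta$.

\section{Related Work}\label{sec:related}

The closest work is~\cite{Abdallah15} and its conference version~\cite{Abdallah12}, which add an attacker to the scheduling framework of~\cite{KT10}. The operator's problem there is the speed scaling problem of Yao, Demers and Shenker~\cite{YDS95}. The optimal offline attack uses the dynamic program of Gijswijt, Jost and Queyranne~\cite{GJQ07} for clique partitions of interval graphs. We know of no later improvement of~\eqref{eq:old}, and of no earlier lower bound for online attacks in this model. Attacks on demand response through manipulated price forecasts are studied in~\cite{KC26}.

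Constant competitive ratios are known for some neighboring problems. In online clique clustering~\cite{CDFN}, the number of edges inside clusters is maximized, which resembles our case $b=2$. There, however, vertices never expire and clusters can be merged later. In dynamic batching~\cite{BEV23}, a combination of waiting time and processing cost is minimized.

Several of our tools have known origins. The rule that selects from a window the slot divisible by the largest power of two comes from the unique-max coloring approach to online hitting sets~\cite{ES14}. Our randomized attack follows the classify-and-randomly-select paradigm~\cite{ABFR94}. Our deterministic attack rounds deadlines to quantiles at many scales and adds up the errors, as is done in quantile summaries~\cite{MP80,MRL98}. A recursive construction that gains a fixed amount per doubling, as ours does, appears in the lower bound for such summaries by Cormode and Vesel\'y~\cite{CV20}. Comparing convex costs through the functions $(x-\theta)^+$ is the classical technique of majorization~\cite{HLP52}. We borrow these ideas, but our proofs do not rely on the theorems of these works.

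\section{Problem Formulation}\label{sec:model}

\subsection{Demand Model}

We use the model of~\cite{Abdallah15}. Time slots are positive integers, and the demands, or \emph{jobs}, form a set $J$ indexed in order of arrival. In the total-energy model, job $j$ must receive energy $e_j>0$ within its \emph{window} $I_j=[a_j,d_j]$. Its \emph{allowance} is $l_j=d_j-a_j+1$, and $l_{min},l_{max}$ are the extreme allowances. We write $e(X)=\sum_{j\in X}e_j$ and $x^+=\max\{x,0\}$.

A schedule with load $E(t)$ in slot $t$ costs $\sum_tC(E(t))$, where $C$ is convex and non-decreasing and $C(0)=0$. Unless stated otherwise, $C(E)=E^b$ with $b>1$.

\subsection{Optimization at the Operator and the Attacker}

The attacker may replace job $j$ by one or more forged jobs, with windows inside $I_j$ and total energy $e_j$. The \emph{cost of an attack} is the minimum cost of a schedule for the jobs that the operator receives.

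A \emph{clique} is a set of jobs whose windows share a slot. To \emph{compress} a job to a slot $t\in I_j$ is to replace its window by $[t,t]$. By Lemmas~1 and~2 of~\cite{Abdallah15}, the largest cost of a full attack is
\begin{equation}\label{eq:cmax}
C_{max}=\max_{\mathcal X}\sum_{X\in\mathcal X}C(e(X)),
\end{equation}
where $\mathcal X$ ranges over the partitions of $J$ into cliques. We let $\mathcal X^*$ denote an optimal partition.

\subsection{Online Attacks}

An online attacker learns job $j$ in slot $a_j$, and forwards a forged job with window $[a',d']$ in slot $a'$. Resetting $d'$ to $a'$ keeps a full attack online and cannot lower its cost. We may therefore view an online full attack as deciding, in each slot, how much of each known job is served in that slot. Its cost is denoted by $\uC$.

An attack is \emph{$R$-competitive} on a class of instances if $\Ex\,\uC\ge C_{max}/R$ on each of them. Inputs are oblivious, that is, they do not depend on the outcomes of the attacker's random choices. For $n\ge2$ and $\Delta\ge1$, consider the total-energy instances with at most $n$ jobs and $l_{max}/l_{min}\le\Delta$, over any finite horizon. Let $R_{det}(n,\Delta)$ and $R_{rand}(n,\Delta)$ be the infima of the ratios achievable on this class by deterministic and randomized online full attacks. The numbers $H\ge2$ and $\Lambda\ge1$ are given by~\eqref{eq:H}.

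\section{Total-Energy Demands: Attack Strategies and Performance Bounds}\label{sec:te}

We introduce two ways of forming cliques online in Section~\ref{sec:blocks}, and combine them into attacks in Sections~\ref{sec:rand} and~\ref{sec:det}. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:limited} treats limited attacks.

\subsection{Bundles and Threshold Groups}\label{sec:blocks}

Between two odd multiples of $2^k$ lies a multiple of $2^{k+1}$. Hence every window has a unique slot divisible by the largest power of two, which we call the \emph{anchor} of the job. The jobs with a given anchor form a \emph{bundle}. A bundle is a clique, and all its jobs have arrived by its anchor slot.

Let $f_j$ be the total energy of the jobs $j'\le j$ in the bundle of $j$. This number is known when $j$ arrives.

\begin{lem}\label{lem:bundle}
Every clique $X$ meets at most $H$ bundles. Moreover, for every $\tau>0$,
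\begin{equation}\label{eq:light}
e(\{j\in X: f_j<\tau\})\le H\tau .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $z$ be a common slot of $X$, and put $k_0=\lfloor\log_2l_{min}\rfloor$ and $k_1=\lceil\log_2l_{max}\rceil$. Every anchor is a multiple of $2^{k_0}$. Suppose that two jobs of $X$ have anchors that are odd multiples of $2^k$. The union of their windows is then an interval with no multiple of $2^{k+1}$, so the two anchors coincide. Thus at most $k_1-k_0$ anchors of $X$ are not multiples of $2^{k_1}$. The others are at distance less than $2^{k_1}$ from $z$, so there are at most two of them. The total is an integer smaller than $\log_2\Delta+4$, and it is also at most $n$.

Within one bundle, the jobs with $f_j<\tau$ form a prefix of energy less than $\tau$. This gives~\eqref{eq:light}.
\end{IEEEproof}

The \emph{anchor attack} compresses every job to its anchor. It is $H^{b-1}$-competitive, by the power mean argument used for~\eqref{eq:old} in~\cite{Abdallah15}: with $G$ ranging over the bundles,
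\[
C_{max}\le H^{b-1}\sum_{G}\sum_{X\in\mathcal X^*}e(X\cap G)^b\le H^{b-1}\sum_Ge(G)^b .
\]

To do better, we need cliques that cross bundles. The \emph{threshold process} on a set $J_0\subseteq J$ with threshold $\tau$ works as follows. In slot $t$, let $P$ be the set of jobs of $J_0$ whose windows contain $t$ and that belong to no earlier group of the process. If $e(P)\ge\tau$, then $P$ becomes a \emph{group}, formed at $t$. Thus a job of $J_0$ joins the first group formed within its window, if there is one.

\begin{lem}\label{lem:threshold}
Let $U$ be the union of the groups. Then $e(X\setminus U)<\tau$ for every clique $X\subseteq J_0$.
\end{lem}
\begin{IEEEproof}
At a common slot of $X$, the set $P$ contains $X\setminus U$. If $X\setminus U$ is non-empty, then $P$ did not become a group, so $e(P)<\tau$.
\end{IEEEproof}

\subsection{A Randomized Online Full Attack}\label{sec:rand}

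The anchor attack already places job $j$ in a load of at least $f_j$. On the other hand, by~\eqref{eq:light}, a clique of energy much larger than $Hf_j$ can do without such jobs. So only about $\log_2H$ scales matter for each job, and we may guess one of them. Let $L=\lceil\log_2H\rceil$ and
\[
J_i=\{j: 2^{i-L}\le f_j<2^i\},\qquad i\in\mathbb Z .
\]
For every $\nu$, the sets $J_i$ with $i\equiv\nu\pmod L$ partition $J$.

\begin{algorithm}
\caption{Randomized Online Full Attack}\label{alg:rand}
{\small
\begin{algorithmic}[1]
\STATE Draw $\nu$ uniformly from $\{0,1,\ldots,L\}$;
\IF{$\nu=0$}
\STATE Run the anchor attack;
\ELSE
\STATE For each $i\equiv\nu\pmod L$, run the threshold process on $J_i$ with threshold $2^i$;
\STATE Compress each group to the slot at which it is formed, and each ungrouped job to its deadline.
\ENDIF
\end{algorithmic}}
\end{algorithm}

\begin{thm}\label{thm:rand}
For $C(E)=E^b$, $b>1$, Algorithm~\ref{alg:rand} satisfies
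\[
\Ex\,\uC\ge\frac{C_{max}}{b\,4^{b-1}(\lceil\log_2H\rceil+1)} .
\]
\end{thm}
\begin{IEEEproof}
Let $V_\nu(\lambda)$ be the total load of the slots with load at least $\lambda$, under the choice $\nu$. Given $\lambda>0$, take $i$ with $\lambda\le2^i<2\lambda$. Let $Z$ consist of the jobs with $f_j\ge2^i$ and the jobs grouped by the process on $J_i$. The former are served in loads of at least $2^i$ when $\nu=0$, and the latter when $\nu\ge1$ and $\nu\equiv i\pmod L$. By Lemmas~\ref{lem:bundle} and~\ref{lem:threshold}, every clique $X$ has
\[
e(X\setminus Z)\le H2^{i-L}+2^i\le4\lambda .
\]
Therefore
\begin{equation}\label{eq:V}
\sum_{\nu=0}^LV_\nu(\lambda)\ge e(Z)\ge\sum_{X\in\mathcal X^*}(e(X)-4\lambda)^+ .
\end{equation}
Multiply by $(b-1)\lambda^{b-2}$ and integrate over $\lambda>0$. A slot with load $E$ contributes $E^b$ on the left, so the left side becomes $(L+1)\Ex\,\uC$. A clique $X$ contributes $e(X)^b/(b\,4^{b-1})$ on the right.
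\end{IEEEproof}

\subsection{A Deterministic Online Full Attack}\label{sec:det}

A deterministic attack has to serve all scales at once. The difficulty is that compressing a small group uses up jobs that a larger group may need later. We therefore let each group release its jobs in portions, in order of deadline, and leave its most patient jobs alone.

Fix $\eta\in(0,1/6)$, and let
\begin{equation}\label{eq:params}
D=\Big\lceil\log_2\frac{2H}{\eta}\Big\rceil,\quad
q=\Big\lceil\frac{D+1}{\eta^2}\Big\rceil,\quad
r=\frac{8q}{\eta}.
\end{equation}
For a non-empty clique $G$, define
\begin{align*}
F_G(t)&=e(\{j\in G:d_j\le t\}),\\
W_G(t)&=e(\{j\in G:d_j\ge t\}).
\end{align*}
Divide $G$ into at most $q$ \emph{portions} according to the value of $\lceil qF_G(d_j)/e(G)\rceil$. The \emph{offer} $o_G(j)$ is the earliest deadline in the portion of $j$. It is at most $d_j$, and no earlier than any common slot of $G$. The \emph{tail} of $G$ is the set of its jobs with $W_G(d_j)\le\eta\,e(G)$.

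\begin{lem}\label{lem:round}
The tail of $G$ has energy at most $\eta\,e(G)$. For every slot $z$, the jobs of $G$ outside the tail with $o_G(j)<z\le d_j$ have total energy at most $W_G(z)/(\eta q)$.
\end{lem}
\begin{IEEEproof}
For the first claim, apply the definition of the tail to its job with the earliest deadline.

For the second, assume that such a job $j$ exists. Different portions span disjoint ranges of deadlines, so all such jobs lie in one portion. Let $d$ and $d'$ be the first and last deadlines of this portion. The jobs in question have deadlines in $(d,d']$, so their energy is at most $F_G(d')-F_G(d)<e(G)/q$. Finally, $W_G(z)\ge W_G(d_j)>\eta\,e(G)$.
\end{IEEEproof}

The attack uses two kinds of groups, each with a \emph{rank}.
\begin{itemize}
\item For each $i\in\mathbb Z$, the \emph{level-$i$ groups} are those of the threshold process on all of $J$ with threshold $2^i$. They have rank $i$, and $U_i$ denotes their union.
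\item Each bundle $G$ is also a group. It is formed at its anchor and has rank $\lfloor\log_2e(G)\rfloor-1$.
\end{itemize}
Groups are computed from the true windows, whether or not their jobs have already been served. Groups of different levels or kinds are regarded as distinct even if they contain the same jobs.

Let $\phi_j=\lfloor\log_2f_j\rfloor-1$, so that the bundle of $j$ has rank at least $\phi_j$. In Algorithm~\ref{alg:det}, job $j$ ignores ranks below $\phi_j$, and otherwise follows an offer of the highest rank received so far.

\begin{algorithm}
\caption{Deterministic Online Full Attack}\label{alg:det}
{\small
For $t=1,2,\ldots$:
\begin{algorithmic}[1]
\STATE Hold each job $j$ with $a_j=t$, and set $t_j\gets d_j$, $\rho_j\gets\phi_j$;
\FOR{each group $G$ formed at $t$}
\FOR{each held job $j\in G$ outside the tail of $G$}
\IF{$\rank(G)\ge\rho_j$}
\STATE $j$ \emph{accepts} $G$: $t_j\gets o_G(j)$, $\rho_j\gets\rank(G)$;
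\ENDIF
\ENDFOR
\ENDFOR
\STATE Compress to $t$, and forward, all held jobs with $t_j=t$.
\end{algorithmic}}
\end{algorithm}

A held job always has $t\le t_j\le d_j$, so the attack is feasible. In any slot, only the levels between the least $\phi_j$ and the logarithm of the energy received so far can have an effect. Their groups can be recomputed from the past arrivals, and nothing happens except at arrivals, anchors and deadlines. Hence, for fixed $\eta$, the running time is polynomial in the input length.

From now on, $t_j$ is the slot in which $j$ is served. The next lemma shows that most of $U_i$ is served in few slots, for every $i$ simultaneously.

\begin{lem}\label{lem:few}
For every $i\in\mathbb Z$, there is a set $S$ of at most $4q\,e(U_i)/2^i$ slots with
\[
\sum_{t\in S}E(t)\ge(1-5\eta)\,e(U_i).
\]
\end{lem}
\begin{IEEEproof}
Write $U=U_i$, and let $S$ be the set of all offers of groups of rank at least $i$.

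We first count these groups. There are at most $e(U)/2^i$ groups of level $i$. For $m\ge1$, the groups of level $i+m$ are disjoint, and by Lemma~\ref{lem:threshold} each has energy at least $2^{i+m-1}$ inside $U$. Summing over $m$ gives at most $2e(U)/2^i$ further groups. A bundle $G$ of rank at least $i$ has $e(G)\ge2^{i+1}$, and so $e(G\cap U)\ge e(G)/2\ge2^i$. Hence there are at most $e(U)/2^i$ such bundles, and their total energy is at most $2e(U)$. Each group makes at most $q$ distinct offers, which proves the bound on $|S|$.

For $j\in U$, let $G_j$ be its level-$i$ group and $z_j$ the slot at which $G_j$ is formed. Call $j$ \emph{lost} if it never accepts a group of rank at least $i$. Accepted ranks never decrease, so every other job of $U$ is served in $S$. It remains to show that the lost jobs have energy at most $5\eta\,e(U)$.

By Lemma~\ref{lem:round}, the tails of the level-$i$ groups and of the bundles of rank at least $i$ have total energy at most $3\eta\,e(U)$. Consider a lost job $j$ outside these tails.

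If $\phi_j\ge i$, then $j$, being lost, accepts no group at all. It is thus still held at its anchor with $\rho_j=\phi_j$, and it accepts its bundle there, a contradiction. Hence $\phi_j<i$. If $j$ were still held in slot $z_j$, it would accept $G_j$ unless it had already accepted a higher rank. So $t_j<z_j\le d_j$. It follows that $t_j=o_G(j)$ for the last group $G$ accepted by $j$, and that $\phi_j\le\rank(G)<i$. We distinguish two cases.

\emph{Case 1: $\rank(G)<i-D$.} Then $f_j<2^{\phi_j+2}\le2^{i-D+1}$. By~\eqref{eq:light}, such jobs have energy at most $H2^{i-D+1}\le\eta2^i$ in each level-$i$ group. Their total energy is therefore at most $\eta\,e(U)$.

\emph{Case 2: $i-D\le\rank(G)<i$.} Fix such a group $G$, formed at slot $t_G$, and consider the lost jobs of this case whose last accepted group is $G$. Each satisfies $a_j\le t_G\le t_j<z_j$, and no level-$i$ group is formed in $[a_j,z_j)$. Thus $z_j$ is the first slot $z\ge t_G$ at which a level-$i$ group is formed, and this slot depends only on $G$. By Lemma~\ref{lem:round}, these jobs have energy at most $W_G(z)/(\eta q)$.

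Every job of $G$ with deadline at least $z$ has $z$ in its window, and so belongs to $U$. Hence $W_G(z)\le e(G\cap U)$. A job lies in at most $D+1$ groups with rank in $[i-D,i)$, namely one per level and its bundle. Summing over $G$ bounds the energy lost in this case by $(D+1)e(U)/(\eta q)\le\eta\,e(U)$.
\end{IEEEproof}

\begin{thm}\label{thm:det}
Let $\eta\in(0,1/6)$, and let $r=O(\eta^{-3}\log(H/\eta))$ be given by~\eqref{eq:params}. For every convex non-decreasing $C$ with $C(0)=0$, the loads of Algorithm~\ref{alg:det} satisfy
\begin{equation}\label{eq:convex}
\frac1r\sum_tC\big(rE(t)\big)\ge(1-6\eta)\,C_{max}.
\end{equation}
In particular, for $C(E)=E^b$, $b\ge1$,
\[
\uC\ge\frac{1-6\eta}{r^{b-1}}\,C_{max}.
\]
\end{thm}
\begin{IEEEproof}
Given $\theta>0$, take $i$ with $2^i\le\theta<2^{i+1}$, and let $S$ be as in Lemma~\ref{lem:few}. Then $|S|\theta/r\le\eta\,e(U_i)$, so
\begin{align}
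\frac1r\sum_t(rE(t)-\theta)^+
&\ge\sum_{t\in S}\Big(E(t)-\frac\theta r\Big)\ge(1-6\eta)\,e(U_i)\nonumber\\
&\overset{(a)}{\ge}(1-6\eta)\sum_{X\in\mathcal X^*}(e(X)-\theta)^+,\label{eq:hinge}
\end{align}
where (a) is Lemma~\ref{lem:threshold}. The inequality between the two ends also holds for $\theta=0$, since all energy is served. Every $C$ as in the statement has the form $C(x)=\int_{[0,\infty)}(x-\theta)^+d\mu(\theta)$, where the non-negative measure $\mu$ gives $[0,x]$ a mass equal to the right derivative of $C$ at $x$. Integrating~\eqref{eq:hinge} against $\mu$ gives~\eqref{eq:convex}.
\end{IEEEproof}

The attack does not depend on $C$ and never splits a job. With $\eta=1/12$, it is $2r^{b-1}$-competitive, where $r=O(\Lambda)$ with an absolute constant.

\subsection{Lower Bounds for Online Full Attacks}\label{sec:lower}

Fix $b>1$ and an online full attack, which may be randomized and may split jobs. Let $\kappa=1-2^{1-b}$, take an integer $K\ge6/\kappa$, and set
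\begin{equation}\label{eq:lbparams}
\gamma=\frac{6}{\kappa K},\quad M=2^{K+2}+1,\quad N=M+\lceil M^b\rceil .
\end{equation}
We construct an instance of $N$ unit jobs with nested or disjoint windows, which behave like a stack.

The idea is to build a clique of $x$ jobs and let them expire one at a time. Once the attacker has served of the order of $x/K$ jobs early, the expiry stops, and these spent jobs become part of a larger clique. Each scale at which this happens raises the spent fraction of the stack by about $1/K$. That fraction cannot exceed one, so at some scale the attacker must let large cliques expire in small pieces.

\subsubsection{Stack Instances}

The instance is generated in \emph{steps} of two types, starting from slot 1 and an empty stack.
\begin{itemize}
\item A \emph{push} occupies one slot. A unit job arrives in this slot and is put on top of the stack. If its position from the bottom is $h\le M$, its allowance is $\ell_h=2N^{M-h}$.
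\item A \emph{pop} occupies all slots up to and including the deadline of the top job. Nothing arrives, and the top job is removed at the end of the step.
\end{itemize}
Every sequence with at most $N$ pushes and height at most $M$ can be realized in this way. Indeed, fewer than $N$ jobs are ever pushed directly onto a given job at position $h<M$. Their windows are consecutive, and $2+(N-1)\ell_{h+1}\le\ell_h$. So the window of the given job has room for its push, for these windows, and for its pop. The jobs that can be served during a step are exactly those on the stack.

\emph{Moment} $v$ is the end of step $v$, and $h_v$ is the height of the stack at that moment, with $h_0=0$. For a job $j$ on the stack during step $s$, we use the following notation.
\begin{itemize}
\item $\delta_{js}$ is its depth, the top job having depth 1.
\item $y_{js}$ is the amount of $j$ served in step $s$, and $\bar y_{js}=\Ex\,y_{js}$.
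\item $Y_{js}\le\delta_{js}$ is the total amount served in step $s$ to $j$ and the jobs above it.
\end{itemize}
Merging the slots of a step can only increase the cost. Also, by telescoping,
\[
\Big(\sum_jy_{js}\Big)^b=\sum_j\big(Y_{js}^b-(Y_{js}-y_{js})^b\big)\le b\sum_jy_{js}Y_{js}^{b-1}.
\]
Consequently,
\begin{equation}\label{eq:charge}
\Ex\,\uC\le b\sum_j\chi_j,\quad\text{where }\chi_j=\Ex\sum_sy_{js}Y_{js}^{b-1}.
\end{equation}

\subsubsection{The Construction}

For $k\ge0$, let
\[
x_k=K2^k,\quad\alpha_k=\frac{2k}{K},\quad
w_k(\delta)=\Big(1-\Big(\frac{\delta}{2x_k}\Big)^{b-1}\Big)^+ .
\]
For $k\ge1$ we have $0\le w_{k-1}\le w_k\le1$, and for $\delta\le x_k$,
\begin{equation}\label{eq:w}
w_k(\delta)\ge\kappa,\qquad w_k(\delta)-w_{k-1}(\delta)=\kappa\,(\delta/x_k)^{b-1}.
\end{equation}
For moments $u\le v$, define
\[
g_k(u,v)=\sum_{j\text{ on the stack at }v}\ \sum_{u<s\le v}w_k(\delta_{js})\,\bar y_{js},
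\]
where steps before the arrival of $j$ are omitted. This is a weighted count of the service given in steps $u+1,\ldots,v$ to jobs that have not yet expired. Clearly $0\le g_k(u,v)\le h_v$, and $g_k$ is non-decreasing in $k$. If $u\le v\le v'$ and the height is at least $h_v$ throughout $[v,v']$, then
\begin{equation}\label{eq:add}
g_k(u,v')=g_k(u,v)+g_k(v,v').
\end{equation}

The procedure $\textsc{Climb}(0)$ pushes forever. For $1\le k\le K$, the procedure $\textsc{Climb}(k)$ repeats forever the following \emph{level-$k$ attempt}, where $u$ is the moment at which the attempt starts.
\begin{enumerate}
\item \emph{Ascent:} run a new copy of $\textsc{Climb}(k-1)$ until the height is $h_u+x_k$.
\item \emph{Descent:} pop until the height is $h_u$.
\end{enumerate}
In either stage, the attempt ends early at the first moment $v$ with
\begin{equation}\label{eq:test}
g_k(u,v)\ge\alpha_{k-1}(h_v-h_u)+2^{k+1}.
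\end{equation}
After every step, these conditions are checked from the outermost call inwards. When a stage or an attempt ends, all calls nested in it are discarded.

We run $\textsc{Climb}(K)$ until the $N$th push, and then empty the stack by \emph{final pops}. Since the attack is online, $g_k(u,v)$ is determined by the first $v$ steps. It involves only expectations, so the result is one fixed instance, independent of the attacker's random outcomes.

\begin{lem}\label{lem:climb}
(i) If a copy of $\textsc{Climb}(k)$ starts at moment $u$, then at every moment $v$ of its run, including the last, $h_v\ge h_u$ and
\[
g_k(u,v)\ge\alpha_k(h_v-h_u)-2^{k+2}.
\]
(ii) If a level-$k$ attempt starts at moment $u$, then at each of its moments $v$ we have $0\le h_v-h_u\le x_k$ and
\[
g_k(u,v)\ge\alpha_{k-1}(h_v-h_u)-2^{k+1}.
\]
If its descent starts at a moment $v^*\le v$, then $g_k(v^*,v)$ may be added to the right-hand side.
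\end{lem}
\begin{IEEEproof}
Claim (i) is trivial for $k=0$. Assume it for $k-1$.

The height bounds in (ii) follow from this assumption and the stopping rules. During the ascent, the inequality in (ii) follows from $g_k\ge g_{k-1}$. If $v$ is in the descent, let $v'$ be the last moment in $[u,v^*]$ with $h_{v'}=h_v$. The height is at least $h_v$ throughout $[v',v]$, so~\eqref{eq:add} gives
\[
g_k(u,v)=g_k(u,v')+g_k(v',v)\ge g_k(u,v')+g_k(v^*,v).
\]
Applying the bound for the ascent at $v'$ completes (ii).

For (i), note that $(\alpha_k-\alpha_{k-1})x_k=2^{k+1}$. Consider an attempt that has so far raised the height by $m\in[0,x_k]$. By (ii), its own value of $g_k$ is at least $\alpha_km-2^{k+2}$. If it has ended by~\eqref{eq:test}, this value is at least $\alpha_km$. The same holds if it has completed its descent, since then $m=0$. Within the run, the height never falls below the starting height of any attempt already begun. We may therefore add these bounds over the attempts by~\eqref{eq:add}, and only the last attempt contributes the term $-2^{k+2}$.
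\end{IEEEproof}

Since $\alpha_K=2$, part (i) gives $h_v\ge g_K(0,v)\ge2h_v-2^{K+2}$, that is, $h_v\le M-1$. By induction on the steps, every push is thus at a position at most $M$, and the construction is well defined. It reaches the $N$th push because $\textsc{Climb}(K)$ never halts and the height stays non-negative.

\subsubsection{Performance Bounds}

Call an attempt \emph{descending} if its own descent makes at least one pop. If its level is $k$, its \emph{column} is the set of the top $x_k$ jobs at the start of that descent. A column is a clique, and its jobs were all pushed during the attempt. Hence columns of the same level are disjoint. Let
\[
A=\sum_{\text{columns }Q}|Q|^b .
\]

\begin{lem}\label{lem:opt}
$C_{max}\ge\kappa^bA$ and $A\ge K^{b-1}M^b$.
\end{lem}
\begin{IEEEproof}
At least $N-M\ge M^b$ pops are not final. Each removes a job from the column of the attempt that makes it, and every column has size at least $K$. This proves the second claim.

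Assign each job that lies in some column to the column of highest level containing it. Let $m_Q$ be the number of jobs assigned to $Q$. The assigned sets are disjoint cliques, so $\sum_Qm_Q^b\le C_{max}$. Since $\sum_{i\le k}x_i^{b-1}\le x_k^{b-1}/\kappa$,
\[
A=\sum_j\sum_{Q\ni j}|Q|^{b-1}\le\frac1\kappa\sum_Qm_Q|Q|^{b-1}
\le\frac1\kappa\,C_{max}^{1/b}A^{1-1/b},
\]
where the last step is H\"older's inequality.
\end{IEEEproof}

\begin{lem}\label{lem:alg}
Let $P$ be the set of jobs popped by the descent of a descending level-$k$ attempt. Then
\[
\sum_{j\in P}\chi_j\le2\gamma^{\min\{1,b-1\}}x_k^b .
\]
If the attack is deterministic, then $\sum_{j\in P}\chi_j\le\gamma^{b-1}x_k^b$.
\end{lem}
\begin{IEEEproof}
Let the attempt start at moment $u$, and let its descent consist of the steps $v^*+1,\ldots,v^*+m$, where $m=|P|\le x_k$. The jobs of $P$ are served only during the attempt, and at depth at most $x_k$. Condition~\eqref{eq:test} fails at every moment in $[u,v^*+m)$. Note that $\gamma x_k=6\cdot2^k/\kappa$.

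\emph{Deterministic attacks.} Let $j\in P$. In the step that pops $j$, we have $Y_{js}\le1$. Consider an earlier step $s$ in which $j$ is on the stack. A job removed in this step takes at most one unit of service out of $g_k$. So by~\eqref{eq:w},
\[
\kappa Y_{js}-1\le g_k(u,s)-g_k(u,s-1).
\]
By the failure of~\eqref{eq:test} at $s$ and Lemma~\ref{lem:climb}(ii) at $s-1$, the right side is at most $\alpha_{k-1}+2^{k+2}\le2+2^{k+2}$. Hence $Y_{js}\le(3+2^{k+2})/\kappa\le\gamma x_k$ in all steps. As $\sum_sy_{js}=1$, we get $\chi_j\le(\gamma x_k)^{b-1}$, and the claim follows.

\emph{Randomized attacks.} We use $\chi_j\le\sum_s\bar y_{js}\delta_{js}^{b-1}$ and treat the two stages separately. The failure of~\eqref{eq:test} at $v^*$ and Lemma~\ref{lem:climb}(i) for $k-1$ give
\[
g_k(u,v^*)-g_{k-1}(u,v^*)\le2^{k+2}.
\]
All of $P$ is on the stack at $v^*$, so~\eqref{eq:w} yields
\begin{equation}\label{eq:ascent}
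\sum_{j\in P}\sum_{s\le v^*}\bar y_{js}\delta_{js}^{b-1}\le\frac{2^{k+2}}{\kappa}\,x_k^{b-1}\le\gamma x_k^b .
\end{equation}

For $v^*<v<v^*+m$, the failure of~\eqref{eq:test} and the last part of Lemma~\ref{lem:climb}(ii) give $g_k(v^*,v)\le2^{k+2}$. A job of $P$ with depth $\delta$ in a step $s>v^*$ is popped in step $s+\delta-1\le v^*+m$. Its service in step $s$ is thus counted in $g_k(v^*,v)$ for $\delta-1$ of these moments $v$, each time with weight at least $\kappa$. Let $\sum'$ denote the sum over $j\in P$ and $s>v^*$. Summing over $v$, we obtain $\kappa\sum'\bar y_{js}(\delta_{js}-1)\le2^{k+2}x_k$. Since $\sum'\bar y_{js}\le x_k$, it follows that
\[
\sum\nolimits'\bar y_{js}\delta_{js}\le\gamma x_k^2 .
\]
If $b\ge2$, then $\delta_{js}^{b-1}\le\delta_{js}x_k^{b-2}$, so $\sum'\bar y_{js}\delta_{js}^{b-1}\le\gamma x_k^b$. If $b<2$, H\"older's inequality gives
\[
\sum\nolimits'\bar y_{js}\delta_{js}^{b-1}\le(\gamma x_k^2)^{b-1}x_k^{2-b}=\gamma^{b-1}x_k^b .
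\]
Adding~\eqref{eq:ascent} and using $\gamma\le1$ completes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
Let $C(E)=E^b$, $b>1$, let $K\ge6/\kappa$ be an integer, and let $\gamma,M,N$ be as in~\eqref{eq:lbparams}. For every randomized online full attack, even one that knows these parameters, there is an instance of exactly $N$ unit jobs with $l_{max}/l_{min}\le N^M$ on which
\[
\Ex\,\uC\le3b\,\kappa^{-b}\gamma^{\min\{1,b-1\}}\,C_{max}.
\]
If the attack is deterministic, then on this instance
\[
\uC\le2b\,\kappa^{-b}\gamma^{b-1}\,C_{max}.
\]
\end{thm}
\begin{IEEEproof}
At most $M$ jobs are removed by final pops, and each has $\chi_j\le M^{b-1}$. By Lemma~\ref{lem:opt}, they contribute at most $M^b\le\gamma^{b-1}A$ to $\sum_j\chi_j$. Every other job is popped by the descent of exactly one descending attempt. Sum Lemma~\ref{lem:alg} over these attempts, and apply~\eqref{eq:charge} and $A\le\kappa^{-b}C_{max}$.
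\end{IEEEproof}

We can now state our main result.

\begin{thm}\label{thm:main}
For full attacks on total-energy demands with $C(E)=E^b$, $b>1$, and for all $n\ge2$ and $\Delta\ge1$,
\begin{align*}
R_{det}(n,\Delta)&=\Theta\big(\Lambda^{b-1}\big),\\
R_{rand}(n,\Delta)&=\Theta\big(\Lambda^{\min\{1,b-1\}}\big),
\end{align*}
where $\Lambda=\log_2\min\{n,\lceil\log_2\Delta\rceil+3\}$ and the implied constants depend only on $b$.
\end{thm}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:det} with $\eta=1/12$, from Theorem~\ref{thm:rand}, and from $R_{rand}\le R_{det}$.

For the lower bounds, choose $c=c(b)$ such that both $N$ and $M\log_2N+4$ are at most $2^{cK}$ for all $K\ge1$. Take $K=\lfloor\Lambda/c\rfloor$. If $K\ge6/\kappa$, then $N\le H\le n$ and $M\log_2N\le H-4\le\log_2\Delta$. The instance of Theorem~\ref{thm:lower} therefore belongs to our class, and $\gamma=O(1/\Lambda)$. Otherwise $\Lambda$ is bounded in terms of $b$, and it suffices that every ratio is at least one.
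\end{IEEEproof}

\subsection{Limited Attacks and Performance Bounds}\label{sec:limited}

Suppose now that there are exactly $n$ jobs, of which only $\beta n$ may be altered, where $\beta\in[0,1]$ and $\beta n$ is an integer. As in~\cite{Abdallah15}, the attacker knows $n$. The idea of sampling jobs while imitating a full attack is taken from that paper, which gives no worst-case guarantee for it.

\begin{thm}\label{thm:limited}
Let $C(E)=E^b$, $b>1$, and let $\beta n$ be an integer.
\begin{enumerate}
\item[(i)] A randomized online limited attack has expected cost $\Omega(\beta^b\Lambda^{-\min\{1,b-1\}})\,C_{max}$, with a constant depending only on $b$.
\item[(ii)] A deterministic polynomial-time offline limited attack has cost at least $\beta^bC_{max}$. No factor larger than $\beta^b$ is valid on all instances.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Consider a full attack that compresses a set $X_t$ to each slot $t$. Independently, draw a uniformly random set $J^*$ of $\beta n$ indices in advance. Simulate the full attack on all jobs, but apply its decisions only to $J^*$, and forward the other jobs unchanged. The load in slot $t$ is at least $e(X_t\cap J^*)$, whatever the operator does. By Jensen's inequality over $J^*$,
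\[
\Ex\sum_te(X_t\cap J^*)^b\ge\beta^b\sum_te(X_t)^b .
\]
Applying this to Algorithm~\ref{alg:rand} or~\ref{alg:det} gives (i).

For (ii), apply it to $\mathcal X^*$, which is computable in polynomial time~\cite{Abdallah15,GJQ07}, and take the set $J^*$ that maximizes the sum. This set uses the heaviest jobs of each clique, so it is found by a knapsack dynamic program over the cliques and the budget.

Finally, take $n$ unit jobs with the window $[1,T]$, so that $C_{max}=n^b$. The operator can spread the unaltered jobs evenly. By Minkowski's inequality, the cost is then at most $(\beta n+nT^{1/b-1})^b$, which tends to $\beta^bC_{max}$ as $T\to\infty$.
\end{IEEEproof}

\section{Constant-Power Demands: Attack Strategies and Performance Bounds}\label{sec:cp}

In the constant-power model of~\cite{Abdallah15}, job $j$ must receive power $p_j>0$ in exactly $s_j\le l_j$ distinct slots of its window. A full attack can impose any such schedule by splitting jobs into one-slot jobs, so $C_{max}$ is the largest cost of a schedule. The online ratio given in~\cite{Abdallah15} is $r_2^{b-1}$, where
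\[
r_2=(s_{max}-s_{min}+1)\Big(\Big\lceil\frac{\max_j(l_j-s_j+1)}{\min_j(l_j-s_j+1)}\Big\rceil+1\Big).
\]
This quantity is at least $l_{max}/l_{min}$ and at least $s_{max}/s_{min}$. We adapt Algorithm~\ref{alg:rand} to obtain a ratio that is doubly logarithmic in both. Suppose that the attacker knows $n$ and bounds $\Delta\ge l_{max}/l_{min}$ and $\Gamma\ge s_{max}/s_{min}$, and let
\[
H'=\min\{n,\ 2(\lceil\log_2\Delta\rceil+3)(\lceil\log_2\Gamma\rceil+1)\}.
\]

It suffices to \emph{reserve}, online, at most $s_j$ slots of $I_j$ for each job $j$. We serve $j$ in its reserved slots until its remaining service time equals the number of slots left in its window, and in every slot from then on. This schedule is feasible and uses all reserved slots.

Let $\sigma_j$ be the largest power of two not exceeding $(s_j+1)/2$, so that $s_j/4<\sigma_j\le s_j$. The window $I_j$ contains $\sigma_j$ consecutive slots that begin or end at the anchor of $j$. Fix such a \emph{block} for each job. A bundle is now the set of jobs with a given block. Among the jobs of a clique, there are at most $\lceil\log_2\Delta\rceil+3$ anchors by Lemma~\ref{lem:bundle}, at most $\lceil\log_2\Gamma\rceil+1$ block lengths, and two directions. So a clique meets at most $H'$ bundles. Define $f_j$, $L$ and $J_i$ as before, with $p_j$ and $H'$ in place of $e_j$ and $H$. Then~\eqref{eq:light} holds with the same replacements.

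The attack draws $\nu$ uniformly from $\{0,\ldots,L\}$. If $\nu=0$, each job reserves its block. Otherwise, for each $i\equiv\nu\pmod L$, let $P_i(t)$ be the set of jobs $j\in J_i$ with $t\in I_j$ and fewer than $s_j$ earlier reservations. If the total power of $P_i(t)$ is at least $2^i$, all its jobs reserve slot $t$.

\begin{thm}\label{thm:cp}
For constant-power demands and $C(E)=E^b$, $b>1$, this online full attack satisfies
\[
\Ex\,\uC\ge\frac{C_{max}}{b\,4^b(\lceil\log_2H'\rceil+1)} .
\]
If $b\ge2$ and $1\le\Gamma\le\Delta$, the optimal randomized ratio on the instances that obey the bounds $n,\Delta,\Gamma$ is $\Theta(\Lambda)$, with constants depending only on $b$.
\end{thm}
\begin{IEEEproof}
Take a schedule of cost $C_{max}$, with loads $E^*(t)$. Given $\lambda>0$, choose $i$ with $\lambda\le2^i<2\lambda$. Give weight $p_j$ to each pair $(j,t)$ such that this schedule serves $j$ in slot $t$. Discard the pair if $f_j<2^{i-L}$, or if $j\in P_i(t)$ and $P_i(t)$ has total power less than $2^i$. In each slot, the discarded weight is at most $H'2^{i-L}+2^i\le4\lambda$.

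A job with $f_j\ge2^i$ has at most $s_j<4\sigma_j$ remaining pairs. When $\nu=0$, it is served in $\sigma_j$ slots of load at least $2^i$.

For a job $j\in J_i$, consider the choice $\nu\ge1$ with $\nu\equiv i\pmod L$. Each slot that $j$ reserves has load at least $2^i$, and $j$ has at least as many reservations as remaining pairs. This is clear if it makes $s_j$ reservations. Otherwise $j\in P_i(t)$ for all $t\in I_j$, so it reserves the slot of each remaining pair.

With $V_\nu$ as in~\eqref{eq:V}, we conclude that
\[
4\sum_{\nu=0}^LV_\nu(\lambda)\ge\sum_t(E^*(t)-4\lambda)^+ .
\]
Integrating as in Theorem~\ref{thm:rand} proves the first claim.

If $\Gamma\le\Delta$, then $H'\le2H^2$, and the ratio is $O(\Lambda)$. The instances of Theorem~\ref{thm:lower} are constant-power instances with $s_j=p_j=1$. On these, an attack can again be assumed to forward one-slot windows, so it is a total-energy attack that does not split jobs. The lower bound of Theorem~\ref{thm:main} therefore applies.
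\end{IEEEproof}

\section{Observations and Suggestions}\label{sec:obs}

Our bounds have the following consequences for an operator who serves total-energy demands at a power-law cost.

\vspace{0.5ex}
\noindent{\bf Hiding Future Demands:} Denying foresight to a full attacker reduces the enforceable cost by a factor that is unbounded in the worst case, but that grows extremely slowly. For quadratic cost, Theorem~\ref{thm:rand} bounds it by $8(\lceil\log_2H\rceil+1)$. Secrecy of future demands is therefore a weak defense on its own.

\vspace{0.5ex}
\noindent{\bf Isolating Meters:} The anchor attack treats each job separately, so compromised meters can carry it out with only a common clock. Its guarantee $H^{b-1}$ is already better than~\eqref{eq:old} for every $\Delta>5$. For quadratic cost and practical values of $\Delta$, it is also better than the guarantees of Theorems~\ref{thm:rand} and~\ref{thm:det}, because of their constants.

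\vspace{0.5ex}
\noindent{\bf Limiting the Budget:} A detector that only caps the fraction of altered demands at $\beta$ weakens our guarantees by a factor of at most $\beta^{-b}$. This holds even if the attacker cannot choose its targets and receives a uniformly random set of them.

\section{Conclusion}\label{sec:conc}

We have determined, up to constants depending on $b$, the deterministic and randomized competitive ratios of online full attacks on total-energy demands with cost $E^b$, $b>1$. They are powers of $\log\log\Delta$ or of $\log n$, whichever is smaller, and randomization improves the order exactly when $b>2$. For constant-power demands, our bounds match only for randomized attacks with $b\ge2$ and $\Gamma\le\Delta$, and the deterministic ratio remains open. Our limited attacks are measured against $C_{max}$, and we have not determined the best online ratio against the optimal \emph{limited} attack.

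\appendix[Attacks Without Knowledge of $\Delta$]

Algorithms~\ref{alg:rand} and~\ref{alg:det} use $H\ge2$ only as an upper bound on the number of bundles met by a clique. The standard doubling technique removes the need to know it in advance.

Let $H_j$ be the value of~\eqref{eq:H} when $\Delta$ is computed from jobs $1,\ldots,j$. Place job $j$ in epoch $m$, where $m\ge0$ is the least integer with $\log_2H_j\le2^m$. Run a separate copy of the attack on the jobs of each epoch $m$, with $2^{2^m}$ in place of $H$. Every epoch that occurs has $2^m\le2\Lambda$.

Let $C^{(m)}_{max}$ be the offline optimum of epoch $m$, let $c_m$ be the expected cost of its copy in isolation, and let $R_m$ be the ratio guaranteed for that copy. Since $E^b$ is superadditive, $\Ex\,\uC\ge\sum_mc_m$. Splitting each clique of $\mathcal X^*$ by epoch, and applying the inequalities of Minkowski and H\"older, we obtain
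\begin{align*}
C_{max}^{1/b}&\le\sum_m\big(C^{(m)}_{max}\big)^{1/b}\le\sum_m(R_mc_m)^{1/b}\\
&\le\Big(\sum_mR_m^{1/(b-1)}\Big)^{(b-1)/b}(\Ex\,\uC)^{1/b}.
\end{align*}
We have $R_m=O(2^m)$ for Algorithm~\ref{alg:rand}, and $R_m=O(2^{m(b-1)})$ for Algorithm~\ref{alg:det} with $\eta=1/12$. In both cases the sum is bounded by a geometric series. The combined attacks thus have ratios $O(\Lambda)$ and $O(\Lambda^{b-1})$, respectively, with constants depending only on $b$.

\end{document}
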